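# How Much Can Correlated Labels Compensate for Missing Features in Logistic Multi-label Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of multi-label classifiers trained on data with missing features and labels. As in matrix co-completion, the labels are generated from a low-rank latent matrix through the sigmoid. We assume that the features are bounded with an unknown distribution, and that $l$ labels depend on $q$ $\ell_1$-bounded linear factors through a fixed loading matrix. If each training instance reveals its labels and $k$ features, some error remains in the worst case over dimensions and distributions, however large the sample. When $q$ divides $l$, we prove for almost every loading matrix that this Kullback–Leibler error is $k^{-(2\lambda+o(1))k}$ as $k\to\infty$, where $\lambda=2^{l/q}$. When entries are instead observed independently with probability $p$, the same $\lambda$ determines, to first order as the target error $\varepsilon$ tends to zero, the power of $1/p$ in the sample complexity. In particular, no method has sample complexity polynomial in $1/p$, $1/\varepsilon$ and the rank. For arbitrary loading matrices we bound the exponent between two classical interpolation constants.

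## 1 Introduction

In *multi-label learning*, the feature matrix $X\in\mathbb R^{n\times d}$ and the label matrix $Y\in\{0,1\}^{n\times l}$ are often both incomplete. Goldberg et al. [2] proposed to complete them jointly. Xu et al. [1] built on this idea and on one-bit matrix completion [3] in their *co-completion* method. They draw $Y_{ij}$ with success probability $\sigma(Z_{ij})$, where $\sigma$ is the sigmoid, and they express label correlation by requiring $[X;Z]$ to have low rank $r$.

Their theorem, like the theory of collective matrix completion [4], concerns the entries of the training matrix. With observation probability $p$, its bound stays above a constant multiple of $\sqrt{r/(pl)}$ however large $n$ is. Their real-data experiment goes further. It trains classifiers on the recovered data and compares their test error with that of an oracle trained on clean data. We ask how close any method can come to that oracle, and how much label correlation helps.

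For one label, this is learning with limited attribute observation [5]. Two features per instance suffice for least squares [6]. In contrast, Bullins, Hazan and Koren [7] showed that every fixed number of features leaves a positive *precision limit* for the absolute and hinge losses. For single-label logistic regression with randomly missing features, Verchand and Montanari [8] analyzed imputation, and Ray Choudhury et al. [9] proved minimax lower bounds. Another line of work studies what several responses reveal about a model whose latent variable is entirely unobserved [10, 11]. To our knowledge, none of these works determines how labels and observed features trade against each other.

In this paper, we show that their effects multiply. Suppose that the features are bounded and that $Z=XUA$. Here the columns of $U$ are $\ell_1$-bounded, and $A\in\mathbb R^{q\times l}$ is fixed with rank $q$. The relevant object is the set of subset sums
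$$S=\{Ay:y\in\{0,1\}^l\}\subset\mathbb R^q .$$
We bound the worst-case precision limit from both sides by two constants that describe polynomial interpolation with multiplicities on $S$. Both constants equal $|S|$ when $q=1$. Both equal $2^{l/q}$ for almost every $A$ when $q$ divides $l$. Thus, with one factor and generic loadings, *one more binary label improves the leading exponent as much as doubling the number of exactly observed features*. The lower bounds apply to every learner, including co-completion followed by any classifier.

The exponential form of the logistic likelihood that we use goes back to Rasch [12], and the use of approximately valid moment conditions is close in spirit to [10]. Our upper bound rests on Waldschmidt's Schwarz lemma [13]. The lower bound uses Minsky–Papert symmetrization [19]. We evaluate the constants by specialization, a method familiar from Nagata's problem on multiple points [17, 18].

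Section 2 gives the model and the estimator, and Section 3 the general bounds. Section 4 evaluates the exponent, and Section 5 concludes. All proofs are in the Appendix.

## 2 Algorithm

We first define the problem and then the estimator used for the upper bounds.

### 2.1 Formulation

Fix a *loading matrix* $A\in\mathbb R^{q\times l}$ of rank $q\ge1$ whose columns have $\ell_1$ norm at most $\gamma$. The class $\mathcal M_d(A)$ consists of the pairs $(\nu,W)$ in which $\nu$ is any distribution on $[-1,1]^d$ and $W=UA$, where each column of $U\in\mathbb R^{d\times q}$ has $\ell_1$ norm at most $1$.

Instances are independent. Each has features $x\sim\nu$, factors $h=U^\top x\in[-1,1]^q$ and logits $z=W^\top x=A^\top h$. Given $x$, its labels are independent with $\mathbb P(y_j=1\mid x)=\sigma(z_j)$. A predictor $\hat f:[-1,1]^d\to[0,1]^l$ is tested on a new instance with complete features:
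$$L(\hat f)=\frac1l\sum_{j=1}^l\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\sigma(z_j)\,\|\,\hat f_j(x)\big).$$
This is the label criterion of [1], evaluated out of sample. We consider two ways of observing the training data.

**Feature budget.** The learner sees all labels of each instance and $k$ of its features, which it may choose adaptively. The precision limit is
$$\mathcal E_k(A)=\sup_d\ \inf_{n,\ \text{learner}}\ \sup_{(\nu,W)\in\mathcal M_d(A)}\mathbb E\,L(\hat f).$$

**Random missingness.** As in [1], each entry of $X$ and $Y$ is observed independently with probability $p$. Let $n^*(\varepsilon,p,d)$ be the least $n$ for which some learner has $\mathbb E\,L(\hat f)\le\varepsilon$ throughout $\mathcal M_d(A)$.

### 2.2 Learning Objective

Put $Q(dx)=\nu(dx)/\prod_j(1+e^{z_j})$. The joint law of an instance is
$$\mathbb P(dx,y)=e^{\langle y,z\rangle}Q(dx)=e^{\langle Ay,h\rangle}Q(dx).\tag{1}$$
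The label frequencies therefore give the values of $\zeta\mapsto\int e^{\langle\zeta,h\rangle}dQ$ on $S$. Observing $k$ features per instance also gives its derivatives up to order $k$ at every point of $S$. This is why the two resources multiply.

For $y\in\{0,1\}^l$ and a multi-index $u\in\mathbb N^d$ with $|u|\le k$, define
$$\Phi_{\nu,W}(y,u)=\int x^u\,\mathbb P(dx,y).$$
Under random missingness, an unbiased estimate is
$$\widehat\Phi(y,u)=\frac{1}{n\,p^{\,l+|\operatorname{supp}u|}}\sum_{i\in I(y,u)}x_i^u .$$
Here $I(y,u)$ contains the instances whose labels are all observed and equal to $y$, and whose features in $\operatorname{supp}u$ are observed. Under a feature budget, we divide the instances equally among the sets of $\min(k,d)$ features and take sample means. We then solve
$$(\hat\nu,\widehat W)\in\arg\min_{\nu',W'}\ \|\Phi_{\nu',W'}-\widehat\Phi\|_\infty\tag{2}$$
and predict with $\hat f(x)=\sigma(\widehat W^\top x)$. The minimum ranges over distributions $\nu'$ on $[-1,1]^d$ and matrices $W'$ whose columns have $\ell_1$ norm at most $\gamma$. It is attained by compactness.

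Given $k$, the estimator needs neither $A$ nor its rank. We make no claim about its running time.

## 3 Theory

The *$t$-jet* of a function on $S$ is the list of its derivatives of order less than $t$ at the points of $S$. The function *vanishes to order $t$* on $S$ if this list is zero. Define two degrees:

- $\alpha_t$ is the least degree of a nonzero polynomial that vanishes to order $t$ on $S$.
- $\beta_t$ is the least $K$ such that polynomials of degree at most $K$ realize every $t$-jet on $S$.

Set
$$\underline\lambda=\inf_{t\ge1}\frac{\alpha_t}{t},\qquad \overline\lambda=\inf_{t\ge1}\frac{\beta_t+1}{t}.$$
These are the Waldschmidt constant of $S$ [13] and the reciprocal of its multipoint Seshadri constant [16]. We use only the definitions above. A monomial of degree $\beta_t+1$ has the same $t$-jet as some polynomial of lower degree, so $\alpha_t\le\beta_t+1$. Hence $1\le\underline\lambda\le\overline\lambda<\infty$.

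Throughout, the positive constants $c,C$ and the meaning of "large" and "small" depend only on $A$, $\gamma$ and the chosen exponents. They never depend on $d$, $p$, $\nu$ or $U$.

The first lemma says that moments of degree $k$ nearly determine the classifier.

**Lemma 1.** *Let $0<\lambda<\underline\lambda$ and let $k$ be large. Let $(\nu,W)\in\mathcal M_d(A)$, and let $(\nu',W')$ be any feasible pair in (2) with $\|\Phi_{\nu,W}-\Phi_{\nu',W'}\|_\infty\le\eta$. Then, under $(\nu,W)$, the predictor $\sigma(W'^\top x)$ has loss at most $C(\eta+k^{-2\lambda k})$.*

The second lemma gives an obstruction.

**Lemma 2.** *Let $\lambda>\overline\lambda$ and let $k$ be large. For some $d_0\le Ck$ there are two models in $\mathcal M_{d_0}(A)$, with losses $L_+$ and $L_-$, such that:*

1. *the joint law of all labels and any $k$ features is the same in both;*
2. *every predictor satisfies $L_+(\hat f)+L_-(\hat f)\ge k^{-2\lambda k}$.*

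Together they bound the precision limit.

**Theorem 1.** *For every fixed loading matrix $A$, as $k\to\infty$,*
$$k^{-(2\overline\lambda+o(1))k}\ \le\ \mathcal E_k(A)\ \le\ k^{-(2\underline\lambda-o(1))k}.$$

They also bound the sample complexity in the observation model of [1]. Write
$$\kappa=\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}.$$

**Theorem 2.** *Fix $A$ and numbers $0<\lambda_-<\underline\lambda$ and $\lambda_+>\overline\lambda$. For all small $\varepsilon$, all $p\in(0,1]$ and all $d\ge\log(1/\varepsilon)$,*
$$C^{-\kappa}\,p^{-\kappa/\lambda_+}\ \le\ n^*(\varepsilon,p,d)\ \le\ C\kappa\,\varepsilon^{-2}\,p^{-\kappa/\lambda_-}\log d .$$
*The lower bound already holds on two models in which $[X;Z]$ has bounded entries and rank at most $C\kappa$.*

**Remarks.** Since $\kappa\to\infty$, no method has a test-error guarantee with sample size polynomial in $r$, $1/p$ and $1/\varepsilon$. This remains true if $A$ is known and no label is missing. The cause is not collinearity, because the $d_0$ features in Lemma 2 have covariance at least $cI$.

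Theorem 2 is informative for small $p$. For constant $p$, its upper bound is $\varepsilon^{-2-o(1)}\log d$.

## 4 The Value of Label Correlation

We now evaluate the two constants.

**Theorem 3.**

1. *If $q=1$, then $\underline\lambda=\overline\lambda=|S|$. If $q=l$, then $\underline\lambda=\overline\lambda=2$.*
2. *For $q\le l$ and Lebesgue-almost every $A\in\mathbb R^{q\times l}$,*
$$2^{\lfloor l/q\rfloor}\le\underline\lambda\le\overline\lambda\le2^{\lceil l/q\rceil}.$$
3. *For each $q$ and $\tau\in(0,1)$ there is $l_0$ such that, for $l\ge l_0$ and almost every $A$,*
$$(1-\tau)2^{l/q}\le\underline\lambda\le\overline\lambda\le(1+\tau)2^{l/q}.$$

Combining the three theorems gives the main result.

**Corollary.** *Let $q$ divide $l$. For almost every fixed $A$, as $k\to\infty$,*
$$\log\frac1{\mathcal E_k(A)}=(2+o(1))\,2^{l/q}\,k\log k .$$
*If $\varepsilon\to0$, $\log(1/p)/\log\log(1/\varepsilon)\to\infty$ and $\log(1/\varepsilon)\le d\le e^{1/\varepsilon}$, then also*
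$$\log n^*(\varepsilon,p,d)=(1+o(1))\,2^{-l/q}\,\kappa\log(1/p).$$

The table lists cases in which the two constants have a common value $\lambda$.

| Label structure | $\lambda$ |
|---|---|
| one label | $2$ |
| $l$ labels with no rank deficiency ($q=l$) | $2$ |
| $l$ labels with identical logits | $l+1$ |
| generic loadings of rank $q$, with $q\mid l$ | $2^{l/q}$ |
| generic loadings of rank one | $2^l$ |

Without a rank deficiency, additional labels do not change the exponent. With one factor, repeated annotations of the same label increase it linearly, whereas generic distinct labels increase it exponentially.

## 5 Conclusion

We bounded the worst-case test error of any method that learns a bounded logistic multi-label model from incomplete data. For fixed generic loadings with $q\mid l$, the leading exponent is exact and is governed by $2^{l/q}$. This gives a quantitative form to the premise of co-completion that label correlation compensates for missing features. It also shows that no fixed number of labels makes the sample complexity polynomial.

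When $q\nmid l$, our generic bounds on the exponent differ by a factor of at most two, and this factor tends to one as $l$ grows with $q$ fixed. We do not determine the exact value in that case, give constants uniform in $A$, or provide an efficient algorithm.

## Appendix

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $D_R=\{\zeta\in\mathbb C^q:\|\zeta\|_\infty<R\}$ and $|f|_R=\sup_{D_R}|f|$. Let $J_t(f)$ be the largest absolute value in the $t$-jet of $f$ on $S$. Put $R_1=1+\max_{a\in S}\|a\|_\infty$.

### A. Interpolation with Controlled Coefficients

**Lemma 3.** *Let $\lambda>\overline\lambda$. The following holds for all large $t$, uniformly over sets $S'\subset\mathbb R^q$ obtained by moving each point of $S$ by at most a small constant. For $a\in S'$, let $T_a=\sum_{|u|<t}c_{a,u}(\zeta-a)^u$ with $|c_{a,u}|\le J$. Then there is a polynomial $P$ with*
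$$\deg P\le\lambda t,\qquad\|P\|\le C^tJ,$$
*such that $P-T_a$ vanishes to order $t$ at each $a\in S'$. If the data are real, so is $P$.*

*Proof.* Choose $t_1$ such that $K=\beta_{t_1}+1$ satisfies $K/t_1<\lambda$. The map from polynomials of degree less than $K$ to $t_1$-jets on $S$ is surjective. It remains surjective for nearby $S'$, with a uniformly bounded right inverse. We therefore have real polynomials of bounded norm and degree of two kinds:

- $g_i=\zeta_i^K-p_i$ for $i\le q$, with $\deg p_i<K$, vanishing to order $t_1$ on $S'$;
- $\ell_a$ for $a\in S'$, equal to $1$ at $a$ and to $0$ at the other points of $S'$.

Let $\phi(s)=\sum_{j=t}^{2t-1}\binom{2t-1}{j}s^j(1-s)^{2t-1-j}$. Then $s^t$ divides $\phi$, and $(1-s)^t$ divides $1-\phi$. Thus $P_0=\sum_a\phi(\ell_a)T_a$ has the required jets, degree at most $Ct$, and norm at most $C^tJ$.

It remains to lower the degree. By substituting $\zeta_i^K=g_i+p_i$ and inducting on degree, every polynomial can be expanded in the products
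$$\zeta^ug^v,\qquad u\in\{0,\dots,K-1\}^q,\quad v\in\mathbb N^q.\tag{3}$$
Each of the finitely many monomials $\zeta_i\zeta^u$ has such an expansion with absolute coefficient sum at most $C$. Multiplying by one variable at a time, a monomial of degree $m$ has an expansion with sum at most $C^m$. So $P_0$ has one with sum at most $C^tJ$.

Discard the terms with $|v|\ge t/t_1$, which vanish to order $t$ on $S'$. Each remaining product has norm at most $C^t$ and degree at most $Kt/t_1+qK$. For large $t$ this degree is at most $\lambda t$. ∎

### B. An Approximate Schwarz Lemma

We use the one-point form of the Ohsawa–Takegoshi theorem [15] (see also [14]), rescaled to $D_R$.

> If $\varphi$ is plurisubharmonic on $D_R$ and $\varphi(\zeta_0)>-\infty$, there is a holomorphic $F$ on $D_R$ with $F(\zeta_0)=e^{\varphi(\zeta_0)/2}$ and $\int_{D_R}|F|^2e^{-\varphi}\le C_qR^{2q}$, where $C_q$ depends only on $q$.

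**Lemma 4.** *Let $0<\lambda<\underline\lambda$. There is $R_2$ such that, for all large $t$, all $R\ge R_2$ and all entire functions $g$,*
$$|g|_{R_1}\le C^tJ_t(g)+(R_1/R)^{\lambda t}|g|_R .$$

*Proof.* The case $J_t(g)=0$ is essentially Waldschmidt's lemma [13]. We include a proof by Demailly's approximation method [14] and then allow nonzero jets.

*Exact vanishing.* Fix $m$ with $\lambda_1:=\alpha_m/(m+q)>\lambda$. Let $f\not\equiv0$ be entire and vanish to order $t$ on $S$, and let $R\ge4R_1$. Put $s=(m+q)/t$. Apply the extension theorem with $\varphi=2s\log|f|$, at a point $\zeta_0\in\overline{D_{R_1}}$ where $|f(\zeta_0)|=|f|_{R_1}$.

Near $a\in S$, the weight $e^{-\varphi}$ is at least a positive multiple of $\|\zeta-a\|^{-2(m+q)}$. Integrability forces $F$ to vanish to order $m$ on $S$. The mean value inequality gives $|F|_{R/2}\le C|f|_R^s$.

Let $T$ be the part of degree less than $\alpha_m$ in the Taylor series of $F$ at $0$. Summing Cauchy's bounds for the remaining homogeneous terms gives
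$$|F-T|_{R_1}\le2(2R_1/R)^{\alpha_m}|F|_{R/2}.$$
The $m$-jet map is injective on polynomials of degree less than $\alpha_m$. By equivalence of norms and Cauchy's estimates,
$$|T|_{R_1}\le CJ_m(T)=CJ_m(T-F)\le C|F-T|_{R_1}.$$
Hence $|f|_{R_1}^s\le|F|_{R_1}\le CR^{-\alpha_m}|f|_R^s$. Equivalently,
$$|f|_{R_1}\le(C_1R^{-\lambda_1})^t|f|_R,\tag{4}$$
where $C_1$ is independent of $f$, $t$ and $R$.

*Nonzero jets.* Choose $R_2\ge4R_1$ with $C_1R_2^{-\lambda_1}\le\frac12(R_1/R_2)^\lambda$. Lemma 3, with any admissible exponent, gives a polynomial $P$ with the same $t$-jet as $g$ and with $|P|_{R_2}\le C^tJ_t(g)$. Applying (4) to $g-P$ at radius $R_2$ yields
$$|g|_{R_1}\le C^tJ_t(g)+\tfrac12(R_1/R_2)^{\lambda t}|g|_{R_2}.$$
So either $|g|_{R_1}\le2C^tJ_t(g)$ or $|g|_{R_1}\le(R_1/R_2)^{\lambda t}|g|_{R_2}$. By Hadamard's three-circles theorem, $\log|g|_R$ is convex in $\log R$. The second alternative therefore extends from $R_2$ to every $R\ge R_2$. ∎

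### C. Proof of Lemma 1

Let $h=U^\top x$ be the true factors, and let $\Delta=(W'-W)^\top x$, so that $|\Delta_i|\le2\gamma$. Let $Q'$ be defined from $(\nu',W')$ as $Q$ is from $(\nu,W)$. Then $c\nu'\le Q'\le\nu'$, and the alternative joint law is $e^{\langle Ay,h\rangle+\langle y,\Delta\rangle}Q'(dx)$.

Put $D^2=\max_i\int\Delta_i^2\,d\nu'$, and let $j$ attain the maximum. Comparing moments of degree two and summing over $y$ gives
$$\int\Delta_i^2\,d\nu\le D^2+C\eta\qquad\text{for all }i.\tag{5}$$
Define the entire function
$$f(\zeta)=\int e^{\langle\zeta,h\rangle}\Delta_j\,d(Q-Q').$$
By (5) and Cauchy–Schwarz, all its derivatives satisfy
$$|\partial^uf|_R\le Be^{qR},\qquad B=2D+C\sqrt\eta.\tag{6}$$

For $|u|<k$, the function $h^u\Delta_j$ is a polynomial in $x$ of degree at most $k$ and norm at most $2\gamma$. For each label pattern $y$, its integrals under the two joint laws differ by at most $2\gamma\eta$. By (1),
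$$\Big|\partial^uf(Ay)-\int h^ue^{\langle Ay,h\rangle}\Delta_j\big(e^{\langle y,\Delta\rangle}-1\big)\,dQ'\Big|\le2\gamma\eta .$$
Let $a=Ae_j$. We obtain three bounds:
$$\max_{|u|<k}|\partial^uf(0)|\le C\eta,\qquad J_k(f)\le C(D^2+\eta),\qquad f(a)\ge cD^2-C\eta.\tag{7}$$
The first is the case $y=0$. The second follows from $|e^{\langle y,\Delta\rangle}-1|\le C\|\Delta\|_1$ and Cauchy–Schwarz. The third is the case $y=e_j$, $u=0$, together with $\Delta_j(e^{\Delta_j}-1)\ge c\Delta_j^2$.

We now bound $f(a)$ from above. Choose $\lambda'\in(\lambda,\underline\lambda)$ and $\theta>0$ with $\lambda'(1-\theta)>\lambda$, and put $m=\lfloor\theta k\rfloor$. For $|u|=m$, apply Lemma 4 to $\partial^uf$ with exponent $\lambda'$, $t=k-m$ and $R=k$. By (6),
$$|\partial^uf|_{R_1}\le C^k\big(J_k(f)+k^{-\lambda k}B\big).$$
Taylor's formula on the segment from $0$ to $a$, with the first bound in (7), gives
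$$|f(a)|\le C\eta+\frac{\|a\|_1^m\,C^k}{m!}\big(J_k(f)+k^{-\lambda k}B\big).$$
The factor before the parenthesis tends to zero, because $m!$ grows faster than any exponential in $k$. The other two bounds in (7) now give
$$cD^2\le C\eta+o(1)D^2+k^{-\lambda k}(2D+C\sqrt\eta).$$
Thus $D^2\le C(\eta+k^{-2\lambda k})$ for large $k$. The lemma follows from (5) and $\mathrm{KL}(\sigma(s)\|\sigma(s'))\le(s-s')^2/8$. ∎

### D. Proof of Lemma 2

Choose $\lambda'\in(\overline\lambda,\lambda)$ and put $K=\lceil\lambda'(k+1)\rceil$. Let $Q_0$ be the uniform distribution on
$$G=\{0,\tfrac1{2K},\tfrac2{2K},\dots,\tfrac12\}^q .$$
For a signed measure $\mu$ on $G$, write $\widehat\mu(\zeta)=\int e^{\langle\zeta,b\rangle}\mu(db)$.

**Step 1: hiding a shift.** We find $\delta=k^{-(\lambda'+o(1))k}$ and, for $\theta=\pm\delta$, a measure $Q_\theta\ge Q_0/2$ on $G$ such that
$$\int g(b)\,e^{\langle a,b\rangle+\theta a_1}\,Q_\theta(db)=\int g(b)\,e^{\langle a,b\rangle}\,Q_0(db)\tag{8}$$
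for all $a\in S$ and all polynomials $g$ of degree at most $k$. Here $a_1$ is the first coordinate of $a$.

Define $\psi(\zeta)_i=2K(e^{\zeta_i/(2K)}-1)$. Its inverse is $\psi^{-1}(\omega)_i=2K\log(1+\omega_i/(2K))$, and both maps converge locally uniformly to the identity. For $|\theta|\le1$ and large $k$, the function
$$(e^{-\theta a_1}-1)\,\widehat{Q_0}\circ\psi^{-1}$$
is holomorphic and bounded by $C|\theta|$ on the unit polydisc around $\psi(a)$. Its Taylor coefficients at $\psi(a)$ are therefore at most $C|\theta|$ in absolute value, and they are real.

Apply Lemma 3 with exponent $\lambda'$, $S'=\psi(S)$ and $t=k+1$. It gives a real polynomial $P$ with these jets, with $\deg P\le K$ and $\|P\|\le C^k|\theta|$. Expanding in the variables $e^{\zeta_i/(2K)}$ shows that $P\circ\psi=\widehat\mu$ for a signed measure $\mu$ on $G$ of total variation at most $(4K)^KC^k|\theta|$. Take
$$\delta=\tfrac12(K+1)^{-q}(4K)^{-K}C^{-k},\qquad Q_\theta=Q_0+\mu .$$
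Then $Q_\theta\ge Q_0/2$. Also $\partial^u\widehat{Q_\theta}(a)=e^{-\theta a_1}\partial^u\widehat{Q_0}(a)$ for $|u|\le k$, which is (8).

**Step 2: the two models.** Use $d_0=qK+1$ features: $q$ groups of $K$ bits, and a sign $\xi$. Let $b_i$ be the sum of group $i$ divided by $2K$. Under a reference law $\nu_0$, draw $b\sim Q_0$, arrange each group independently and uniformly given its sum, and draw $\xi$ uniformly and independently.

The two models have factors $b\pm\delta\xi e_1$ and logits $z^\pm=A^\top(b\pm\delta\xi e_1)$. The columns of the corresponding matrices $U$ have $\ell_1$ norm at most $\frac12+\delta\le1$. The feature laws are
$$\nu_\pm(x)=c_0\,\frac{Q_{\pm\delta\xi}(b)}{Q_0(b)}\prod_{j=1}^l\big(1+e^{z_j^\pm}\big)\,\nu_0(x),\qquad c_0^{-1}=\sum_y\widehat{Q_0}(Ay).$$
By (8) with $g=1$, both have total mass one.

Given $b$, the probability that $s$ specified bits of group $i$ are one and $s'$ others are zero is
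$$\frac{(2Kb_i)_s\,(K-2Kb_i)_{s'}}{(K)_{s+s'}},$$
where $(\cdot)_s$ is the falling factorial. So the conditional probability of any pattern on at most $k$ bits is a polynomial $g(b)$ of degree at most $k$. By (1), the probability of seeing that pattern, a given sign $\xi$ and labels $y$ is
$$\frac{c_0}2\int g(b)\,e^{\langle Ay,b\rangle\pm\delta\xi(Ay)_1}\,Q_{\pm\delta\xi}(db).$$
By (8), this is the same in both models. This proves the first claim.

**Step 3: separation.** We have $\nu_\pm\ge c\nu_0$. Since $A$ has rank $q$, some $A_{1j}$ is nonzero. For this label, $|\sigma(z_j^+)-\sigma(z_j^-)|\ge c\delta$ on the support of $\nu_0$. Pinsker's inequality gives, for every predictor and large $k$,
$$L_+(\hat f)+L_-(\hat f)\ge c\delta^2\ge k^{-2\lambda k}.$$
This proves the second claim. ∎

To verify the covariance statement in the Remarks, note that under $\nu_0$ each group consists of independent coin flips given a uniformly distributed bias. The covariance under $\nu_0$ is thus at least $I/6$. Since $\nu_\pm\ge c\nu_0$, it is at least $cI/6$ in both models.

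### E. Proofs of Theorems 1 and 2

**Theorem 1.** For fixed $d$, the moment estimates converge in mean as $n\to\infty$, uniformly over the class. The solution of (2) satisfies the hypothesis of Lemma 1 with $\eta=2\|\widehat\Phi-\Phi_{\nu,W}\|_\infty$. Hence $\mathcal E_k(A)\le Ck^{-2\lambda k}$ for every $0<\lambda<\underline\lambda$ and large $k$.

For the lower bound, the probability of any transcript of at most $k$ adaptive queries is determined by the joint law of the labels and the queried features. The learner's data thus have the same law under both models of Lemma 2. One of its two expected losses is at least $\frac12k^{-2\lambda k}$, for every $\lambda>\overline\lambda$ and large $k$. ∎

**Theorem 2, upper bound.** Choose $\lambda\in(\lambda_-,\underline\lambda)$ and $k=\lfloor\kappa/\lambda_-\rfloor-l$. Then
$$k^{-2\lambda k}=\varepsilon^{\lambda/\lambda_-+o(1)}=o(\varepsilon).$$
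There are at most $2^l(d+1)^k$ moments. Each estimate is an average of $n$ independent variables whose absolute value and second moment are at most $V=p^{-(k+l)}\le p^{-\kappa/\lambda_-}$. Bernstein's inequality and a union bound give
$$\mathbb E\|\widehat\Phi-\Phi_{\nu,W}\|_\infty\le C\Big(\sqrt{\frac{Vk\log d}{n}}+\frac{Vk\log d}{n}\Big).$$
By Lemma 1, $n\ge C\varepsilon^{-2}Vk\log d$ instances suffice.

**Theorem 2, lower bound.** Choose $\lambda\in(\overline\lambda,\lambda_+)$ and $k=\lfloor\kappa/\lambda_+\rfloor$. For small $\varepsilon$ we have $k^{-2\lambda k}>4\varepsilon$ and $d_0\le C\kappa\le d$. Pad the two models of Lemma 2 with zero features. The rank of $[X;Z]$ is then at most $d_0$.

An instance reveals more than $k$ of the original features with probability at most $2^{d_0}p^{k+1}$. Given any other observation mask, its law is the same in both models, even if all labels are revealed. So if $n\le2^{-d_0-1}p^{-(k+1)}$, the two data laws are within total variation distance $\frac12$. The two expected losses then sum to at least $\frac12k^{-2\lambda k}>2\varepsilon$. Since $k+1\ge\kappa/\lambda_+$, the bound follows. ∎

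### F. Proofs of Theorem 3 and the Corollary

A *grid of side $N$* is a product of $q$ sets of $N$ real numbers.

**Step 1: grids.** For a grid of side $N$,
$$\alpha_t\ge Nt,\qquad\beta_t\le N(t+q).\tag{9}$$
The first inequality is a known form of the Schwartz–Zippel lemma with multiplicities [20]. It is clear for $q=1$, and we argue by induction on $q$.

Let $P\ne0$ vanish to order $t$ on the grid. For each of the $N$ values $s$ of the last coordinate, divide out the largest power of $\zeta_q-s$. Suppose the smallest of these exponents is $m$, attained at $s_0$. If $m\ge t$, then $\deg P\ge Nt$. Otherwise, the quotient restricted to $\zeta_q=s_0$ is nonzero and vanishes to order $t-m$ on a grid in dimension $q-1$. Hence $\deg P\ge Nm+N(t-m)$.

For the second inequality, let $g_i(\zeta_i)$ be the monic polynomial whose roots are the $N$ values of coordinate $i$. Expand any interpolating polynomial as in (3) with $K=N$, and discard the terms with $|v|\ge t$.

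By (9), both constants equal $N$ on a grid. They are also invariant under invertible linear maps. This proves part 1: for $q=1$ the set $S$ is a grid, and for $q=l$ it is an invertible linear image of $\{0,1\}^l$.

**Step 2: specialization.** Suppose some $A_0\in\mathbb R^{q\times l}$ has $2^l$ distinct subset sums, which contain a grid of side $N_-$ and lie in a grid of side $N_+$. We claim that
$$N_-\le\underline\lambda\le\overline\lambda\le N_+\quad\text{for almost every }A.\tag{10}$$
Consider the linear map that sends a polynomial of degree at most $K$ to its derivatives of order less than $t$ at the points $Ay$, indexed by $y\in\{0,1\}^l$. Its matrix entries are polynomials in $A$.

By (9), at $A_0$ this map is injective for $K=N_-t-1$ and surjective for $K=N_+(t+q)$. Each property is witnessed by a nonzero minor, so each holds outside a null set of matrices $A$. Taking the union of these null sets over $t$ proves (10).

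For part 2, split the labels into $q$ groups of sizes $\lfloor l/q\rfloor$ or $\lceil l/q\rceil$. Give group $i$ the columns $e_i,2e_i,4e_i,\dots$. Then (10) applies with $N_-=2^{\lfloor l/q\rfloor}$ and $N_+=2^{\lceil l/q\rceil}$.

**Step 3: nearly cubic sets of subset sums.** Fix a residue $j_0\in\{0,\dots,q-1\}$ of $l$ modulo $q$, and let $H=\operatorname{diag}(2^{j_0},1,\dots,1)$. The matrix $2^{j_0/q}H^{-1}$ has determinant one, so it is a product of elementary shears. Approximate the shear parameters by dyadic rationals. This gives a matrix $M$ with dyadic entries and determinant one such that $2^{-j_0/q}MH$ is as close to $I$ as we wish.

For a large integer $s$, the matrix $B=2^sMH$ is integral. Its determinant is $2^j$ with $j=sq+j_0$, and $2^{-j/q}B$ is close to $I$. Fix $B$ so that $2^{-j/q}B[0,1]^q$ contains an axis-parallel cube of side $1-\tau/2$ and lies in one of side $1+\tau/2$.

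The group $\mathbb Z^q/B\mathbb Z^q$ has order $2^j$. Hence there is a chain of lattices
$$B\mathbb Z^q=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_j=\mathbb Z^q$$
with successive indices two. Choose $v_i\in\Lambda_i\setminus\Lambda_{i-1}$. The subset sums of $v_1,\dots,v_j$ form a complete set $V$ of coset representatives.

For $l=j+mq$, let the columns of $A_0$ be $v_1,\dots,v_j$ and the vectors $2^iBe_{i'}$ for $0\le i<m$ and $1\le i'\le q$. Its subset sums are the $2^l$ distinct integer points
$$V+B\{0,\dots,2^m-1\}^q .$$
This set lies within a bounded distance of the parallelepiped $\Pi=2^mB[0,1]^q$. Every integer point has the form $v+Bw$ with $v\in V$ and $w\in\mathbb Z^q$. So the set also contains every integer point of $\Pi$ beyond a bounded distance from the boundary. Neither bound depends on $m$.

For large $m$, (10) therefore applies with $N_-\ge(1-\tau)2^{l/q}$ and $N_+\le(1+\tau)2^{l/q}$. There are only $q$ residues $j_0$, so part 3 follows. ∎

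**The Corollary.** When $q\mid l$, part 2 gives $\underline\lambda=\overline\lambda=2^{l/q}$ for almost every $A$. The first formula is then Theorem 1. Under the stated conditions on $p$ and $d$, the logarithms of $C^\kappa$ and $C\kappa\varepsilon^{-2}\log d$ are $o(\kappa\log(1/p))$. Letting $\lambda_\pm$ tend to $2^{l/q}$ in Theorem 2 gives the second formula. ∎

## References

[1] M. Xu, G. Niu, B. Han, I. W. Tsang, Z.-H. Zhou and M. Sugiyama. Matrix co-completion for multi-label classification with missing features and labels. arXiv:1805.09156, 2018.

[2] A. Goldberg, X. Zhu, B. Recht, J.-M. Xu and R. Nowak. Transduction with matrix completion: three birds with one stone. *NIPS*, 2010.

[3] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[4] M. Z. Alaya and O. Klopp. Collective matrix completion. *JMLR*, 2019.

[5] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.

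[6] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.

[7] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[8] K. A. Verchand and A. Montanari. High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093, 2024.

[9] J. Ray Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

[10] G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

[11] C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

[12] G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

[13] M. Waldschmidt. *Nombres transcendants et groupes algébriques*. Astérisque 69–70, 1979.

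[14] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1992.

[15] T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 1987.

[16] S. D. Cutkosky, L. Ein and R. Lazarsfeld. Positivity and complexity of ideal sheaves. *Math. Ann.*, 2001.

[17] M. Nagata. On the 14-th problem of Hilbert. *Amer. J. Math.*, 1959.

[18] L. Évain. On the postulation of $s^d$ fat points in $\mathbb P^d$. *J. Algebra*, 2005.

[19] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[20] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.
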